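\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,total={6in,9in}]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{algorithm}[definition]{Algorithm}
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\PP}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
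\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bfseries Model-Based Proximal Newton Methods with Unbounded Hessians: Almost Sure Convergence on Tame Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract.}
We study model-based proximal methods whose variable metric comes from a matrix generator that may be discontinuous and locally unbounded. The main case is the regularized proximal Newton method for $h+q$, where $h$ is only continuously differentiable, $q$ is real-valued and convex, and both are semialgebraic. The metric contains the positive semidefinite part of the exact Hessian of $h$, on which we impose no bound and no growth condition. With full steps, the method can converge to a nonstationary point from an open set of starting points, even on a strongly convex function. We prove that multiplying each step by a random factor, arbitrarily close to one, removes this failure. From every starting point, with probability one, the iterates either tend to infinity in norm or converge with finite length to a stationary point. In the second case the best stationarity residual after $K$ iterations is $O(K^{-\nu/2})$, where $\nu$ is a local H\"older exponent of $\nabla h$. The result extends to a class of convex model functions, and, for almost every starting point and H\"older data, to every o-minimal structure. The proof rests on a volume expansion estimate for random steps and on a Kurdyka--{\L}ojasiewicz inequality for proximal steps in a singular metric.\par}

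\section{Introduction}

We are concerned with the problem
\begin{equation}\label{P}\tag{P}
\min_{x\in\R^n} f(x)
\end{equation}
for a proper lower semicontinuous function $f:\R^n\to\R\cup\{\infty\}$. A model-based method replaces $f$ near the iterate $x^k$ by a simpler function $f_{x^k}$ and solves
\begin{equation}\label{sub}
\min_s\ f_{x^k}(x^k+s)+\tfrac12\ip{M_ks}{s}
\end{equation}
with a positive definite matrix $M_k$; see \cite{DIL,OFB,MFO} for such models. Jia \cite{Jia} builds $M_k$ from a matrix generator $x\mapsto H(x)$ and argues that boundedness of the metrics should not be a hypothesis of the convergence theory. The motivating example there is a power $x^\alpha$ with $\alpha<2$, whose second derivative blows up at the origin. For $1<\alpha<2$ such terms occur in $\ell_\alpha$ regression and in discretized $\alpha$-Laplace energies. The generator in \cite{Jia} is, however, continuous on $\R^n$. It is therefore bounded near every accumulation point, and the Hessian of the motivating example is not covered.

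Other results also restrict the size of the metric. Convergence of the whole sequence under the Kurdyka--{\L}ojasiewicz (KL) property \cite{ABS} is known for metrics with controlled spectrum or condition number \cite{CPR,FGP}, for proximal Newton methods with a $C^2$ smooth part \cite{LPWY}, and for proximal quasi-Newton methods with bounded matrices \cite{DDK}. Recent KL analyses treat further model-based schemes \cite{XLP} and Bregman methods \cite{CFS}. A second line of work allows $\|M_k\|\to\infty$ and obtains subsequential stationarity or complexity bounds, provided that the model Hessians grow at most about linearly in $k$ \cite{Powell,Toint,LO,DHO}. An exact Hessian obeys no such law. Its size depends on how close the iterate falls to a singular set, and may grow geometrically with $k$.

There are two difficulties. A large metric can shorten the steps so much that the iterates converge to a nonstationary point. An ill-conditioned metric can turn the steps almost parallel to the level sets, so that the iterates do not converge at all. This manuscript resolves both for tame problems with real-valued convex models. We use only one property of the Hessian: it is the derivative of a continuous definable map.

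\section{Contributions}

\textbf{Convergence with no bound on the Hessian.}
We take $M_k=H(x^k)+\gamma_k\Id$, find $\gamma_k\ge\mu>0$ by backtracking, and multiply the step by a factor drawn uniformly from $[1-a,1]$. Here $a>0$ is fixed and may be arbitrarily small. Let $f=h+q$ with $h\in C^1$ and $q$ real-valued and convex, both semialgebraic, and let $H$ be the positive semidefinite part of $\nabla^2h$. Then, from every starting point and almost surely, a run that has an accumulation point converges to a stationary point (Corollary~\ref{cor:newton}). To our knowledge, this is the first convergence theorem for a Newton method on this class that neither truncates the Hessian nor assumes anything about its growth. Theorem~\ref{thm:main} is the version for general models and generators.

\textbf{Random steps expand volume where the method stalls.}
Suppose that a step $s$ is short although $H(x)s$ is not small. We show that averaging over the random step length is then a strong contraction on $L^{2n+1}$ (Lemma~\ref{lem:escape}). Hence the iterates cannot keep landing where the metric is too large. For convex models, a bounded sublevel set and a random starting point with bounded density, this gives the iteration bound $O(\eps^{-2/\nu})$ with a geometric tail (Theorem~\ref{thm:sub}). This part allows convex constraints.

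Random steps and starting points have been used to avoid null sets in \cite{BP,BHS}. Here the sets to be avoided have positive measure, and a quantitative estimate is needed. We combine a Jacobian that is polynomial along lines with a bound on multiplicities, a device that Katz and Rogers \cite{KR} used for Kakeya-type problems.

\textbf{A KL inequality for singular metrics.}
Proposition~\ref{prop:KL} bounds the length of a proximal step by its predicted decrease, with no reference to $\|H(x)\|$. It yields finite length for uniformly locally Lipschitz models, without convexity or randomization (Theorem~\ref{thm:length}). In this setting it also applies to the algorithm of \cite{Jia}.

\textbf{Necessity of the hypotheses.}
Section~\ref{sec:nec} shows that the convergence theorem fails if we drop the randomization, or definability, or the condition linking the generator to a derivative.

\section{Preliminaries}

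We write $\B_R$ for the closed ball of radius $R$ about the origin, $\vol_m$ for $m$-dimensional Hausdorff measure, $\D$ for derivatives of maps, and $S_+$ for the positive semidefinite part of a symmetric matrix $S$. The regular and limiting subdifferentials are $\hat\partial$ and $\partial$. We call $x$ \emph{stationary} if $0\in\hat\partial f(x)$, which implies $0\in\partial f(x)$.

``Definable'' refers to a fixed o-minimal structure on the real field. The semialgebraic sets form one such structure. Another contains, in addition, the exponential, the logarithm and all real powers. We use the following standard facts \cite{vdD,vdDM}.

\begin{enumerate}[(T1)]
\item A definable curve on $(0,\eta)$ is $C^1$ with monotone coordinates near $0$. If it is bounded, its speed is therefore integrable near $0$.
\item A definable family of nonempty sets has a definable selection.
\item Given finitely many definable sets and maps, there is a finite partition into $C^1$ cells, compatible with the sets, on which the maps are $C^1$. Each cell is definably diffeomorphic to an open subset of some $\R^m$. For nonempty definable $S$, one has $\dim(\overline S\setminus S)<\dim S$.
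\item In a definable family of sets, the number of connected components, and hence of isolated points, is uniformly bounded. By the Cauchy--Crofton formula, a bounded definable set of dimension at most $m$ has finite $\vol_m$.
\end{enumerate}
For semialgebraic data we need two more facts; see \cite[Chapter~2]{BCR}.
\begin{enumerate}[(T1),start=5]
\item The cells can be taken to be connected analytic manifolds on which the maps are analytic. A semialgebraic set and its Zariski closure have the same dimension. A proper algebraic subset of an irreducible algebraic set has smaller dimension.
\item A continuous semialgebraic map on $\R^n$ is H\"older continuous on every ball, with an exponent independent of the ball.
\end{enumerate}
For (T6), note that the modulus of continuity $\omega_R(t)$ on $\B_R$ is semialgebraic in $(R,t)$. It thus satisfies a nontrivial polynomial equation $Q(R,t,\omega)=0$. For all but finitely many $R$, this forces its order of vanishing at $t=0$ to be at least $1/\deg Q$.

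We also use the area formula \cite[Section~3.2]{Fed} in the following form. Let $\Phi$ be a $C^1$ map from an $m$-dimensional manifold $Y$ to a Euclidean space. Its Jacobian is $J\Phi=\|\D\Phi\,v_1\wedge\dots\wedge\D\Phi\,v_m\|$, where $v_1,\dots,v_m$ is an orthonormal tangent basis. If every fibre contains at most $N$ points with $J\Phi\ne0$, then for Borel $g\ge0$
\begin{equation}\label{area}
\int_Y (g\circ\Phi)\,J\Phi\;d\vol_m\le N\int_{\Phi(Y)}g\;d\vol_m .
\end{equation}

\begin{definition}\label{def:model}
A \emph{model family} for $f$ assigns to every $x\in\dom f$ a proper lower semicontinuous function $f_x$ with $\dom f_x=\dom f$ and $f_x(x)=f(x)$. A \emph{generator} is any map $H$ from $\R^n$ to the symmetric positive semidefinite matrices.
\end{definition}

\section{Algorithm and Convergence Analysis}

The following assumption is in force throughout this section.

\begin{assumption}\label{ass}
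The function $f$, the map $(x,y)\mapsto f_x(y)$ and the generator $H$ are definable. There are a definable map $G:\R^n\to\R^\ell$ and an exponent $\nu\in(0,1]$ such that, for every $R>0$, some $L>0$ satisfies the following.
\begin{enumerate}[(M1)]
\item $\|G(x')-G(x)\|\le L\|x'-x\|^\nu$ for all $x,x'\in\B_R$.
\item For all $x,x',y\in\B_R\cap\dom f$,
\[
|f_{x'}(y)-f_x(y)|\le L\|G(x')-G(x)\|\,\|y-x\|+L\|x'-x\|^{1+\nu}.
\]
\item For every definable $C^1$ curve $\xi$ in $\B_R$ and all but finitely many $r$,
\[
\|H(\xi(r))\,\xi'(r)\|\le L\,\|(G\circ\xi)'(r)\|.
\]
\end{enumerate}
We say that \emph{the data are semialgebraic} if $f$, the model family, $H$ and $G$ are.
\end{assumption}

The guiding case is $G(x)=(x,\nabla h(x))$ and $H=(\nabla^2h)_+$, in which (M3) follows from the chain rule; see Section~\ref{sec:ex}. Condition (M2) is a variant, in terms of function values, of the first-order condition on the model center in \cite{MFO}. Setting $y=x$ in (M2) and renaming the points gives the usual model inequality
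\begin{equation}\label{model}
|f_x(y)-f(y)|\le L\|y-x\|^{1+\nu}\qquad(x,y\in\B_R\cap\dom f).
\end{equation}

\subsection{Algorithm}

In this subsection and the next, every $f_x$ is convex. For $x\in\dom f$ and $\gamma>0$, put
\begin{gather*}
s_\gamma(x):=\operatorname*{argmin}_s\Big\{f_x(x+s)+\tfrac12\ip{(H(x)+\gamma\Id)s}{s}\Big\},\\
p_\gamma(x):=(H(x)+\gamma\Id)s_\gamma(x),\qquad
\Delta_\gamma(x):=f(x)-f_x(x+s_\gamma(x)).
\end{gather*}
These maps are definable in $(x,\gamma)$. Optimality and convexity give
\begin{equation}\label{opt}
-p_\gamma\in\partial f_x(x+s_\gamma),\qquad
\Delta_\gamma\ge\ip{p_\gamma}{s_\gamma}\ge\gamma\|s_\gamma\|^2 .
\end{equation}
We have $s_\gamma(x)=0$ if and only if $x$ minimizes $f_x$. By \eqref{model}, this holds if and only if $x$ is stationary.

\begin{algorithm}[Randomly relaxed model proximal Newton method]\label{alg}
Choose $\mu>0$, $\delta\in(0,1)$, $a\in(0,\frac12]$ and $x^0\in\dom f$. For $k=0,1,\dots$:
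\begin{enumerate}[1.]
\item Draw $t_k$ uniformly from $[1-a,1]$, independently of the past.
\item Let $\gamma_k$ be the first $\gamma$ in the list $\mu,2\mu,4\mu,\dots$ for which
\begin{equation}\label{test}
f\big(x^k+t_ks_\gamma(x^k)\big)\le f(x^k)-\delta t_k\Delta_\gamma(x^k).
\end{equation}
\item Set $s^k:=s_{\gamma_k}(x^k)$ and $x^{k+1}:=x^k+t_ks^k$.
\end{enumerate}
\end{algorithm}

A run that reaches a stationary point stays there. We write $p^k:=p_{\gamma_k}(x^k)$ and $\Delta_k:=\Delta_{\gamma_k}(x^k)$, and measure stationarity by the residual
\[
e_k:=\|p^k\|+\|s^k\|^\nu .
\]
From \eqref{opt}, \eqref{test} and $t_k\ge\frac12$ we get
\begin{equation}\label{descent}
f(x^k)-f(x^{k+1})\ge\tfrac\delta2\Delta_k\ge\tfrac\delta2\gamma_k\|s^k\|^2 .
\end{equation}

\begin{lemma}\label{lem:back}
Step 2 ends after finitely many trials. Moreover, for every $R$ there is $C_0$ such that
\begin{equation}\label{gam}
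\gamma_k\|s^k\|\le C_0\|s^k\|^\nu\quad\text{whenever }\|x^k\|\le R\text{ and }\|s^k\|\le\tfrac12 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $x\in\B_R\cap\dom f$. The convex function $s\mapsto f_x(x+s)+\frac12\ip{H(x)s}{s}$ has the subgradient $-\gamma s_\gamma$ at $s_\gamma$. Monotonicity gives $\ip{2s_{2\gamma}-s_\gamma}{s_\gamma-s_{2\gamma}}\ge0$. Hence $\|s_\gamma\|^2+2\|s_{2\gamma}\|^2\le3\|s_\gamma\|\|s_{2\gamma}\|$, that is,
\begin{equation}\label{double}
\|s_{2\gamma}\|\le\|s_\gamma\|\le2\|s_{2\gamma}\| .
\end{equation}
Let $L$ belong to $\B_{R+1}$. If $\|s_\gamma\|\le1$ and $0<t\le1$, convexity and \eqref{model} give
$f(x+ts_\gamma)\le f(x)-t\Delta_\gamma+Lt\|s_\gamma\|^{1+\nu}$.
So a rejected trial with $\|s_\gamma\|\le1$ satisfies
\begin{equation}\label{reject}
(1-\delta)\gamma\|s_\gamma\|<L\|s_\gamma\|^\nu .
\end{equation}

If $s_\mu=0$, the first trial is accepted. Otherwise, \eqref{double} shows that along the list the steps are bounded and $\gamma\|s_\gamma\|\ge\mu\|s_\mu\|>0$. Then $\Delta_\gamma$ is bounded above by lower semicontinuity, so $s_\gamma\to0$ by \eqref{opt}. Thus \eqref{reject} eventually fails, and Step 2 ends.

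For \eqref{gam}, the case $\gamma_k=\mu$ is clear. Otherwise $\gamma_k/2$ was rejected, and \eqref{double} and \eqref{reject} give $\gamma_k\|s^k\|\le4L\|s^k\|^\nu/(1-\delta)$.
\end{proof}

The iterates form a Markov chain with a Borel transition map. We write $\PP_x$ and $\mathbb E_x$ for the chain started at $x$. Probabilities and expectations are set to zero for $x\notin\dom f$.

\subsection{Subsequential Convergence Analysis}

By \eqref{gam}, a short step can have a large residual only if $H(x^k)s^k$ is large. In continuous time this could not persist near a point. Indeed, by (M3) the map $G$ would move at a definite speed along the trajectory, although it is nearly constant there; compare the regularized Newton flow of \cite{AS}. A discrete step sees $H$ at a single point, so this reasoning does not apply to it. We recover it on average.

Put $P:=2n+1$.

\begin{lemma}\label{lem:poly}
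Let $w$ be a polynomial of degree at most $n$ with values in a Euclidean space, and let $g\ge0$ be measurable. Then
\[
\|w(0)\|\Big(\int_0^1g(t)\,dt\Big)^{P}\le16^n\int_0^1g(t)^P\,\|w(t)\|\,dt .
\]
\end{lemma}

\begin{proof}
We may assume $w(0)\neq0$. After taking the component along $w(0)$ and rescaling, $w(t)=\prod_j(1-t/z_j)$ with at most $n$ complex roots $z_j$. Every $z\ne0$ satisfies $\int_0^1|1-t/z|^{-1/2}dt\le4$. Indeed, the integrand is at most $\sqrt2$ if $|z|\ge2$, and at most $\sqrt2\,|t-\operatorname{Re}z|^{-1/2}$ otherwise. H\"older's inequality with $n$ factors now gives $\int_0^1|w|^{-1/(2n)}\le4$. A second application gives
$(\int g)^P\le(\int g^P|w|)(\int|w|^{-1/(2n)})^{2n}$.
\end{proof}

Fix $R>0$ and a definable set $V\subset\R^n$ of dimension $m\ge1$. The case $V=\R^n$ suffices for almost every starting point; other sets $V$ are needed to reach all starting points. Let $\|\cdot\|_P$ be the norm of $L^P(V,\vol_m)$, and define
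\begin{align*}
X_R&:=\{x\in\B_R\mid f(x)\le R\},\\
E_\gamma&:=\{x\in V\cap X_R\mid [x,x+s_\gamma(x)]\subset V\},\\
E_{\gamma,\rho,\eps}&:=\{x\in E_\gamma\mid \|s_\gamma(x)\|\le\rho,\ \|H(x)s_\gamma(x)\|\ge\eps\}.
\end{align*}
For Borel $g:V\to[0,\infty)$, put $T_\gamma g(x):=\int_0^1g(x+ts_\gamma(x))\,dt$ on $E_\gamma$ and $T_\gamma g:=0$ elsewhere. Let $T_{\gamma,\rho,\eps}\,g$ be $T_\gamma g$ multiplied by the indicator function of $E_{\gamma,\rho,\eps}$.

\begin{lemma}\label{lem:escape}
There is a constant $C$, depending only on the data, $V$ and $R$, such that for all $\gamma,\eps>0$, all $\rho\in(0,1]$ and all $g$,
\[
\text{\rm(a)}\quad\|T_\gamma g\|_P\le C\|g\|_P,\qquad\qquad
\text{\rm(b)}\quad\|T_{\gamma,\rho,\eps}\,g\|_P\le C\Big(\frac{\rho^\nu}{\eps}\Big)^{1/P}\|g\|_P .
\]
\end{lemma}

\begin{proof}
Write $s:=s_\gamma$, let $E$ be $E_\gamma$ in (a) and $E_{\gamma,\rho,\eps}$ in (b), and let $L$ belong to $\B_{R+1}$. By (T3), partition $V$ into cells, compatibly with $E$, so that $s$, $G$ and $H$ are $C^1$ on each cell in $E$. From each $m$-dimensional cell in $E$, remove the closures of all other cells. Call the union of what remains $E'$.

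Then $\vol_m(E\setminus E')=0$. Near each point of $E'$, the sets $E'$, $E$ and $V$ coincide and form a $C^1$ manifold. Since $[x,x+s(x)]\subset V$, the vector $s(x)$ is tangent to this manifold. All derivatives below are taken along $E'$, and $v_1,\dots,v_m$ is an orthonormal tangent basis at $x$.

For $j=1,\dots,\ell$, consider the maps
\[
F_t(x):=x+ts(x)\ \text{ on }E,\qquad
\Phi_j(x,t):=\big(x+ts(x),\,G_j(x)\big)\ \text{ on }E\times(0,1).
\]
Their fibres form definable families, with $\gamma,\rho,\eps$ among the parameters. By (T4), each fibre has at most $N$ isolated points, where $N$ is independent of these parameters. A point over $E'$ with nonzero Jacobian is isolated in its fibre. Hence \eqref{area} applies with this $N$.

(a) We have $JF_t(x)=\|w(t)\|$ with $w(t)=\bigwedge_{i}(v_i+t\,\D s(x)v_i)$. This is a polynomial of degree at most $m$, and $\|w(0)\|=1$. Lemma~\ref{lem:poly} and \eqref{area} give
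\[
\int_{E'}(T_\gamma g)^P\le16^n\int_0^1\!\!\int_{E'}(g\circ F_t)^P\,JF_t\;d\vol_m\,dt\le16^nN\|g\|_P^P .
\]

(b) Now $J\Phi_j(x,t)=\|w_j(t)\|$ with
\[
w_j(t)=\Big(\bigwedge_{i=1}^m\big(v_i+t\,\D s(x)v_i,\ \D G_j(x)v_i\big)\Big)\wedge\big(s(x),0\big).
\]
This is again a polynomial of degree at most $m$. At $t=0$, the vector $(s,\D G_j\,s)$ is a linear combination of the first $m$ factors, because $s$ is tangent. Subtracting it from the last factor shows that
\[
\|w_j(0)\|=|\D G_j(x)s(x)| .
\]
By (M1) and $\|s\|\le\rho$, the image of $\Phi_j$ lies in the thin set
\[
\{(y,z)\in V\times\R\mid |z-G_j(y)|\le L\rho^\nu\}.
\]
As $V$ is a finite union of manifolds, $\vol_{m+1}$ on $V\times\R$ is the product of $\vol_m$ and Lebesgue measure. Lemma~\ref{lem:poly} and \eqref{area} therefore give
\begin{equation}\label{thin}
\int_{E'}|\D G_j\,s|\,(T_\gamma g)^P\;d\vol_m\le16^nN\cdot2L\rho^\nu\,\|g\|_P^P .
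\end{equation}
Through each $x\in E'$ passes a definable $C^1$ curve in $E'$ with velocity $s(x)$ at $x$. Both sides of (M3) are continuous along this curve, so (M3) holds at $x$. Thus $\eps\le\|H(x)s(x)\|\le L\sum_j|\D G_j(x)s(x)|$. Summing \eqref{thin} over $j$ proves (b).
\end{proof}

Let $\Omega_K(\eps)$ be the event that $x^0,\dots,x^K\in V\cap X_R$ and that, for all $k<K$, we have $[x^k,x^k+s^k]\subset V$ and $e_k>\eps$.

\begin{proposition}\label{prop:tail}
There is $C_1>0$ such that, for all $\eps\in(0,1]$ and $K\ge0$,
\[
\int_V\PP_x\big(\Omega_K(\eps)\big)\,d\vol_m(x)\le\vol_m(V\cap X_R)\;2^{\,C_1\eps^{-2/\nu}-K}.
\]
\end{proposition}

\begin{proof}
Put $\rho:=(c\eps)^{1/\nu}$ and $\lambda:=\Lambda/\rho^2$. The constants $c,\Lambda>0$ are chosen below, with $(1+C_0)c\le\frac12$. In particular $\rho\le\frac12$. Define
\[
\pi_K(x):=\mathbb E_x\Big[\mathbf 1_{\Omega_K(\eps)}\exp\Big(-\lambda\sum_{k<K}\gamma_k\|s^k\|^2\Big)\Big].
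\]
Then $\pi_0$ is the indicator function of $V\cap X_R$.

Consider the first step of a run in $\Omega_{K+1}(\eps)$. Let $\gamma_0=2^i\mu$, and put $\rho_i:=2^{-i/4}\rho$. If $\|s^0\|>\rho_i$, then $\lambda\gamma_0\|s^0\|^2\ge\Lambda\mu2^{i/2}$. If $\|s^0\|\le\rho_i$, then \eqref{gam} gives
\[
\|H(x^0)s^0\|\ge e_0-(1+C_0)\|s^0\|^\nu\ge\eps/2 ,
\]
so $x^0\in E_{2^i\mu,\rho_i,\eps/2}$. The index $i$ depends on $t_0$, and we simply sum over all its possible values. The density of $t_0$ is at most $1/a$, so the Markov property yields
\[
\pi_{K+1}\le\frac1a\sum_{i\ge0}\Big(e^{-\Lambda\mu2^{i/2}}\,T_{2^i\mu}\pi_K+T_{2^i\mu,\rho_i,\eps/2}\,\pi_K\Big).
\]
By Lemma~\ref{lem:escape},
\[
\|\pi_{K+1}\|_P\le\frac Ca\sum_{i\ge0}\Big(e^{-\Lambda\mu2^{i/2}}+\big(2c\,2^{-i\nu/4}\big)^{1/P}\Big)\,\|\pi_K\|_P .
\]
Choose $c$ small and $\Lambda$ large, independently of $\eps$, so that the factor on the right is at most $\frac12$. Since $\pi_K$ vanishes outside $V\cap X_R$, H\"older's inequality gives $\int_V\pi_K\le2^{-K}\vol_m(V\cap X_R)$.

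On $\Omega_K(\eps)$, inequality \eqref{descent} bounds $\sum_{k<K}\gamma_k\|s^k\|^2$ by $C_2:=\frac2\delta(R-\min_{\B_R}f)$. Hence $\PP_x(\Omega_K(\eps))\le e^{\lambda C_2}\pi_K(x)$. As $\lambda$ is a constant multiple of $\eps^{-2/\nu}$, the claim follows.
\end{proof}

\begin{theorem}\label{thm:sub}
Let Assumption~\ref{ass} hold with convex models, and run Algorithm~\ref{alg}.
\begin{enumerate}[(a)]
\item Suppose that $x^0$ is random, with a bounded Lebesgue density supported in a bounded sublevel set of $f$. Then there are constants $C,C'$ such that
\[
\PP\big(\min_{k<K}e_k>\eps\big)\le C'\,2^{\,C\eps^{-2/\nu}-K}\qquad(0<\eps\le1,\ K\ge1).
\]
\item For Lebesgue almost every $x^0\in\dom f$, the following holds with probability one. If $(x^k)$ is bounded, then
\begin{equation}\label{rate}
\min_{k<K}e_k=O(K^{-\nu/2}),
\end{equation}
and $(x^k)$ has a stationary accumulation point $x^*$ with $f(x^k)\to f(x^*)$. The constant in \eqref{rate} may depend on the run.
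\item If the data are semialgebraic, then (b) holds for every $x^0\in\dom f$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Apply Proposition~\ref{prop:tail} with $V=\R^n$ and with $R$ so large that $X_R$ contains the sublevel set.

(b) Let $\mathcal F$ be the event that the run is bounded and \eqref{rate} fails, and put $b(x):=\PP_x(\mathcal F)$. For large $K$, apply Proposition~\ref{prop:tail} with $\eps=(2C_1/K)^{\nu/2}$. The resulting bounds are constant multiples of $2^{-K/2}$, and so are summable. The Borel--Cantelli lemma and a union over $R\in\mathbb N$ give
\begin{equation}\label{inV}
\PP_x\big(\mathcal F\text{ occurs and }[x^k,x^k+s^k]\subset V\text{ for all }k\big)=0
\quad\text{for $\vol_m$-a.e. }x\in V .
\end{equation}
For $V=\R^n$, this says that $b=0$ almost everywhere.

Now take a bounded run satisfying \eqref{rate}. If some $e_k$ vanishes, so do all later ones. In any case there is a subsequence along which $e_k\to0$ and $x^k\to x^*$. By lower semicontinuity $x^*\in\dom f$, and by \eqref{descent} $\Delta_k\to0$. For $z\in\dom f$, \eqref{opt} gives
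\[
f_{x^k}(z)\ge f(x^k)-\Delta_k-\ip{p^k}{z-x^k-s^k}.
\]
By (M1) and (M2), passing to the limit yields $f_{x^*}(z)\ge\lim_kf(x^k)\ge f(x^*)$. So $x^*$ minimizes $f_{x^*}$ and is stationary. The choice $z=x^*$ shows $f(x^k)\to f(x^*)$.

(c) We prove by downward induction on $m$:
\[
(\mathrm C_m)\qquad b=0\ \text{ $\vol_m$-a.e. on every semialgebraic set of dimension $m$.}
\]
Statement $(\mathrm C_n)$ was proved in (b), and $(\mathrm C_0)$ says that $b$ vanishes everywhere. Assume $(\mathrm C_{m+1})$. By (T5), it suffices to prove $(\mathrm C_m)$ for an algebraic set $V$ of dimension $m$.

\emph{Steps that leave $V$.} Fix $\gamma$, and let $U$ be the set of $x\in V\cap\dom f$ with $[x,x+s_\gamma(x)]\not\subset V$. We claim that
\begin{equation}\label{leave}
b(x+ts_\gamma(x))=0\quad\text{for $(\vol_m\otimes dt)$-a.e. }(x,t)\in U\times(0,1).
\end{equation}
Up to a null set, $U$ is a finite union of connected analytic cells $Y$ of dimension $m$ on which $s_\gamma$ is analytic. Put $F(x,t):=x+ts_\gamma(x)$ on $Y\times\R$, and let $W$ be the Zariski closure of its image.

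If a product of two polynomials vanishes on the image, then so does one factor, since $F$ is analytic and $Y\times\R$ is connected. Hence $W$ is irreducible. The algebraic set $W\cap V$ contains $Y$, and it is a proper subset of $W$ by the definition of $U$. By (T5), the image of $F$ has dimension $m+1$. Therefore $F$ has rank $m+1$ somewhere, and by analyticity almost everywhere. It follows that preimages under $F$ of $\vol_{m+1}$-null sets are null. Now $(\mathrm C_{m+1})$ gives \eqref{leave}.

\emph{Conclusion of the induction.} We may assume $\vol_m(V\cap\dom f)>0$. Draw $x^0$ from a probability measure equivalent to $\vol_m$ on $V\cap\dom f$. Let $\sigma\le\infty$ be the first $k$ with $[x^k,x^k+s^k]\not\subset V$.

On the event $\{\sigma\ge k\}$, the law of $x^k$ is absolutely continuous with respect to $\vol_m$ on $V$. For $m=0$ this is trivial. For $m\ge1$ it follows by induction on $k$, if we apply Lemma~\ref{lem:escape}(a) to indicator functions of null sets, for all $\gamma=2^i\mu$ and all $R\in\mathbb N$. By \eqref{leave}, therefore, $b(x^{k+1})=0$ almost surely on $\{\sigma=k\}$.

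If a run belongs to $\mathcal F$, so does each of its tails. The Markov property thus shows that $\mathcal F\cap\{\sigma<\infty\}$ is null. For $m\ge1$, the event $\mathcal F\cap\{\sigma=\infty\}$ is null by \eqref{inV}. For $m=0$ it is empty, because a segment in a finite set forces $s^0=0$ and $e_0=0$. This proves $(\mathrm C_m)$.
\end{proof}

\subsection{Sequential Convergence Analysis}

The next two results are deterministic, and the models need not be convex. Fix $\gamma_{\min}>0$ and $\bar\theta>0$. We call $(x,s,\gamma,\theta)$ a \emph{proximal step} if $x\in\dom f$, $s\ne0$, $\gamma\ge\gamma_{\min}$, $0\le\theta\le\bar\theta$, and the quantities
\[
M:=\gamma\big(\Id+\theta H(x)\big),\qquad p:=Ms,\qquad\Delta:=f(x)-f_x(x+s)
\]
satisfy
\begin{equation}\label{step}
-p\in\hat\partial f_x(x+s),\qquad\Delta\ge\tfrac12\ip ps .
\end{equation}
Every nonzero solution of \eqref{sub} with such a matrix gives a proximal step. The choice $\theta=1/\gamma$ covers Algorithm~\ref{alg}. A constant $\theta$ covers the multiplicative backtracking of \cite{Jia}.

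The usual KL argument bounds a subgradient by $\|M\|\|s\|$, which is of no use here. We return instead to Kurdyka's proof of the KL inequality \cite{Kur}, which examines a definable curve of worst points, and apply it to a curve of worst steps.

\begin{proposition}\label{prop:KL}
Let $R>0$ and $\bar f\in\R$. There are $\eta>0$ and a nonincreasing integrable function $\chi:(0,\eta)\to(0,\infty)$ such that
\begin{equation}\label{KL}
\|s\|\le\chi\big(f(x)-\bar f\big)\,\Delta
\end{equation}
for every proximal step that satisfies $\|x\|\le R$, $0<f(x)-\bar f<\eta$, and either $\|p\|\le R$ or $\|s\|>1$.
\end{proposition}

\begin{proof}
For $r>0$, let $\mathcal S_r$ be the set of proximal steps with $\|x\|\le R$, $f(x)=\bar f+r$, and either $\|p\|\le R$ or $\|s\|>1$. This is a definable family. If $\mathcal S_r$ is empty for all small $r$, there is nothing to prove. Otherwise it is nonempty for all small $r$. Put $\chi_0(r):=\sup_{\mathcal S_r}\|s\|/\Delta\in(0,\infty]$. By (T2), there is a definable curve $r\mapsto(x,s,\gamma,\theta)\in\mathcal S_r$ with
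\[
\|s\|/\Delta\ge\tfrac12\min\{\chi_0(r),1/r\}.
\]

It suffices to show that $\|s\|/\Delta$ is integrable near $0$ along this curve. Indeed, $1/r$ is not integrable, so o-minimality then gives $\chi_0(r)<1/r$ for all small $r$. Thus $\chi_0$ is finite and integrable near $0$. By (T1) it is nonincreasing or bounded there, and we take $\chi=\chi_0$ or a constant.

Write $y:=x+s$. By (T1), we may assume that all functions of $r$ used below are $C^1$. Since $\Delta\ge\frac\gamma2\|s\|^2$,
\begin{equation}\label{two}
\frac{\|s\|}{\Delta}\le\min\Big\{\sqrt{\frac{2}{\gamma_{\min}\Delta}},\ \frac{2}{\gamma\|s\|}\Big\}.
\end{equation}
The ratio $\Delta/r$ has a limit in $[0,\infty]$ as $r\downarrow0$. If the limit is positive, the first bound in \eqref{two} is $O(r^{-1/2})$ and we are done.

So assume $\Delta=o(r)$. Then $s\to0$, hence $\|p\|\le R$ for small $r$, and $0\le\ip ps\le2\Delta=o(r)$. Consequently
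\[
\Psi(r):=f_x(y)+\ip ps=\bar f+r+o(r).
\]
The definable function $\Psi'$ has a limit at $0$, which must equal $1$. Thus $\Psi'\ge\frac12$ for small $r$.

We now bound $\Psi'$ from above. Let $L$ belong to $\B_{R+1}$, and let $\tilde x,\tilde y$ be the values of the curves at $\tilde r<r$. By (M2) and \eqref{step},
\begin{align*}
f_{\tilde x}(\tilde y)-f_x(y)
&=\big[f_{\tilde x}(\tilde y)-f_x(\tilde y)\big]+\big[f_x(\tilde y)-f_x(y)\big]\\
&\ge-L\|G(\tilde x)-G(x)\|\,\|\tilde y-x\|-\ip p{\tilde y-y}+o(r-\tilde r).
\end{align*}
Divide by $\tilde r-r<0$ and let $\tilde r\uparrow r$. This gives
\[
\frac{d}{dr}f_x(y)\le L\|(G\circ x)'\|\,\|s\|-\ip p{y'} .
\]
Now add $\frac d{dr}\ip ps=\ip{p'}s+\ip p{y'-x'}$. The terms with $y'$ cancel, and $\ip p{x'}=\ip s{Mx'}$ by symmetry of $M$. Hence
\[
\tfrac12\le\Psi'\le\|s\|\Big(L\|(G\circ x)'\|+\|p'\|+\|Mx'\|\Big).
\]
The metric now acts on the velocity of the curve $x$, so (M3) applies. For small $r$ it gives $\|Mx'\|\le\gamma\big(\|x'\|+\bar\theta L\|(G\circ x)'\|\big)$. Since $\gamma\ge\gamma_{\min}$, there is a constant $C$ with
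\[
\frac1{\gamma\|s\|}\le C\big(\|x'\|+\|(G\circ x)'\|+\|p'\|\big).
\]
The curves $x$, $G\circ x$ and $p$ are bounded and definable, so the right side is integrable near $0$ by (T1). The second bound in \eqref{two} completes the proof.
\end{proof}

\begin{theorem}\label{thm:length}
Let Assumption~\ref{ass} hold. Let $(x^k,s^k,\gamma_k,\theta_k)$, $k\in\mathbb N$, be proximal steps with associated quantities $p^k,\Delta_k$. Suppose that, for some $\delta>0$ and arbitrary $t_k\in(0,1]$,
\[
x^{k+1}=x^k+t_ks^k,\qquad f(x^{k+1})\le f(x^k)-\delta t_k\Delta_k .
\]
Suppose also that the models are \emph{uniformly locally Lipschitz}: for every $R$, the functions $f_x$ with $x\in\B_R$ have a common Lipschitz constant on $\B_R$. If $(x^k)$ has an accumulation point $x^*$, then $\sum_k\|x^{k+1}-x^k\|<\infty$ and $x^k\to x^*$.
\end{theorem}

\begin{proof}
The values $f(x^k)$ decrease strictly to some $\bar f\ge f(x^*)>-\infty$. Put $r_k:=f(x^k)-\bar f>0$. By \eqref{step} and the Lipschitz assumption, $p^k$ is bounded over all $k$ with $\|x^k-x^*\|\le1$ and $\|s^k\|\le1$. So Proposition~\ref{prop:KL}, with $R$ large, applies whenever $\|x^k-x^*\|\le1$ and $r_k<\eta$. For such $k$,
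\[
\|x^{k+1}-x^k\|\le\chi(r_k)\,t_k\Delta_k\le\frac{\chi(r_k)}\delta(r_k-r_{k+1})\le\frac1\delta\int_{r_{k+1}}^{r_k}\chi .
\]
Choose $k_0$ with $r_{k_0}<\eta$ and $\|x^{k_0}-x^*\|+\frac1\delta\int_0^{r_{k_0}}\chi<1$. By induction, all later iterates stay within distance $1$ of $x^*$. The total length after $k_0$ is then at most $\frac1\delta\int_0^{r_{k_0}}\chi$.
\end{proof}

Combining the two parts gives our main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold with real-valued convex models, and run Algorithm~\ref{alg}. For almost every $x^0$, and for every $x^0$ if the data are semialgebraic, the following holds with probability one. Either $\|x^k\|\to\infty$, or the sequence $(x^k)$ has finite length, converges to a stationary point of \eqref{P}, and satisfies \eqref{rate}.
\end{theorem}

\begin{proof}
Any one model is bounded on bounded sets, being finite and convex. By (M1) and (M2), $f_x(y)$ is then bounded for $x,y$ in any ball. By convexity, the models are uniformly locally Lipschitz. If $\|x^k\|\not\to\infty$, the run has an accumulation point. It is then either eventually constant or covered by Theorem~\ref{thm:length}, with $\gamma_{\min}=\mu$ and $\bar\theta=1/\mu$. In both cases it has finite length. Theorem~\ref{thm:sub} shows that, almost surely on this event, the limit is stationary and \eqref{rate} holds.
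\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Additive composite problems}

Let $f=h+q$, where $h:\R^n\to\R$ is $C^1$ and $q$ is proper and lower semicontinuous. Take
\begin{equation}\label{newton}
\begin{aligned}
f_x(y)&:=h(x)+\ip{\nabla h(x)}{y-x}+q(y),\\
H(x)&:=\begin{cases}(\nabla^2h(x))_+&\text{if $\nabla h$ is differentiable at $x$,}\\0&\text{otherwise.}\end{cases}
\end{aligned}
\end{equation}
Up to a multiple of the identity, this is the type of generator used in the experiments of \cite{Jia}.

\begin{proposition}\label{prop:add}
If $h$ and $q$ are definable and $\nabla h$ is $\nu$-H\"older on bounded sets, then \eqref{newton} satisfies Assumption~\ref{ass} with $G(x)=(x,\nabla h(x))$.
\end{proposition}

\begin{proof}
Definability and (M1) are clear. Condition (M2) follows from the identity
\[
f_{x'}(y)-f_x(y)=\ip{\nabla h(x')-\nabla h(x)}{y-x}+\big[h(x')+\ip{\nabla h(x')}{x-x'}-h(x)\big].
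\]
For (M3), note that $G\circ\xi$ is differentiable at all but finitely many $r$. Where $\nabla^2h(\xi)$ exists, $\|H(\xi)\xi'\|\le\|\nabla^2h(\xi)\xi'\|=\|(\nabla h\circ\xi)'\|$. Elsewhere $H(\xi)=0$.
\end{proof}

Since $G$ contains the identity, any locally bounded definable generator may be added to $H$.

\begin{corollary}\label{cor:newton}
Let $h:\R^n\to\R$ be $C^1$, let $q:\R^n\to\R$ be convex, and let both be semialgebraic. Run Algorithm~\ref{alg} with \eqref{newton} from any starting point. With probability one, either $\|x^k\|\to\infty$, or $(x^k)$ converges with finite length to a stationary point of $f=h+q$ and
\[
\min_{k<K}\dist\big(0,\partial f(x^k+s^k)\big)=O(K^{-\nu/2}),
\]
where $\nu$ is a H\"older exponent of $\nabla h$ on bounded sets. If $h$ and $q$ are only definable and such an exponent exists, the same holds for almost every starting point.
\end{corollary}

\begin{proof}
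Combine (T6), Proposition~\ref{prop:add} and Theorem~\ref{thm:main}. By \eqref{opt}, the vector $\nabla h(x^k+s^k)-\nabla h(x^k)-p^k$ lies in $\partial f(x^k+s^k)$. Along a convergent run its norm is $O(e_k)$.
\end{proof}

If $f$ is coercive, the first alternative is excluded by \eqref{descent}. For $f(x)=|x|^{3/2}$ and $x^0\ne0$, the iterates almost surely converge to $0$ without reaching it, so $H(x^k)\to\infty$. For singular generators, boundedness of the metrics is thus neither a prerequisite for convergence nor a consequence of it.

Theorem~\ref{thm:length} also applies to the algorithm of \cite{Jia} with the generator $H+\mu\Id$, under the hypotheses of Proposition~\ref{prop:add} and for locally Lipschitz, possibly nonconvex, $q$. Its acceptance test implies $f(x^{k+1})\le f(x^k)-(1-\delta)\Delta_k$. Every run with an accumulation point therefore converges. We make no claim about stationarity of the limit for that algorithm.

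\subsection{Composite problems}

Let $f=q+h\circ A$, with $q$, $h$ and $A:\R^n\to\R^d$ definable and $q$ proper and lower semicontinuous.

\emph{Linearization of $A$.} Let $h$ be locally Lipschitz, let $\D A$ be $\nu$-H\"older on bounded sets, and take
\[
f_x(y):=h\big(A(x)+\D A(x)(y-x)\big)+q(y).
\]
The identity in the proof of Proposition~\ref{prop:add}, applied to each component of $A$, gives (M2) with $G(x)=(x,\D A(x))$. Condition (M3) holds for $H=(\sum_j\lambda_j\nabla^2A_j)_+$, where the $\lambda_j$ are locally bounded definable multiplier estimates and a Hessian that does not exist is replaced by $0$. If $h$ and $q$ are real-valued and convex, Theorem~\ref{thm:main} applies.

\emph{Linearization of $h$.} Let $A$ be locally Lipschitz, let $\nabla h$ be $\nu$-H\"older on bounded sets, and take
\[
f_x(y):=h(A(x))+\ip{\nabla h(A(x))}{A(y)-A(x)}+q(y).
\]
The same identity, evaluated at $A(x)$, $A(x')$ and $A(y)$, gives (M2) with $G(x)=(x,\nabla h(A(x)))$. If $q$ is locally Lipschitz, Theorem~\ref{thm:length} applies to every definable generator satisfying (M3). Theorem~\ref{thm:main} applies if the models are also convex.

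\subsection{Necessity of the hypotheses}\label{sec:nec}

In this subsection $\mu=1$ and $\delta\le\frac12$. First, a random starting point cannot replace the random steps. Convergence of Newton's method with line search to a nonstationary point was exhibited in \cite{Mas,JT}. We need an example within our class, for the regularized method. It is constructed in the Appendix.

\begin{proposition}\label{prop:trap}
There is a strongly convex semialgebraic $C^1$ function $h:\R^2\to\R$, of class $C^2$ away from one point $\bar x$ with $\nabla h(\bar x)\ne0$, that has the following property. For a nonempty open set of starting points, Algorithm~\ref{alg} with \eqref{newton}, $q=0$ and $t_k\equiv1$ accepts every first trial and converges to $\bar x$.
\end{proposition}

\begin{example}[Condition (M3) cannot be dropped]
Write $x=(u,z)\in\R^2\times\R$, let $f_x=f$ with $f(u,z)=z$, and let $J$ be the rotation of $\R^2$ by a right angle. On $U:=\{\|u\|<\frac12,\ 0<z<\frac12\}$ put
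\[
s:=(zJu,-z^2),\qquad v:=-\nabla f-s,\qquad H:=\frac{vv^\top}{\ip vs},
\]
and set $H:=0$ elsewhere. Here $\ip vs=z^2(1-\|u\|^2-z^2)>0$. So $H$ is a semialgebraic generator, and $(H+\Id)s=-\nabla f$ on $U$.

Every first trial is accepted, which gives $z_{k+1}=z_k-t_kz_k^2$ and $u^{k+1}=(\Id+t_kz_kJ)u^k$. Start in $U$ with $0<\|u^0\|<\frac14$. Since $\sum_kt_k^2z_k^2\le z_0$, the norms $\|u^k\|$ increase to a limit below $\frac12$. As $z_k$ is of order $1/k$, the rotation angles $\arctan(t_kz_k)$ tend to zero and have infinite sum. For every realization of $(t_k)$, the run accumulates on a whole circle of nonstationary points.
\end{example}

\begin{example}[Definability cannot be dropped]
Let $n=1$, $q=0$ and $\kappa:=a/200$. Let $w$ vanish on $(-\infty,0]$ and be smooth on $(0,\infty)$. On $(0,1]$ take it to be a sawtooth that rises with slope $4/x$ and drops back on very short intervals. With sufficiently narrow teeth and short drops, $w$ is locally $\frac12$-H\"older, and for $0<x\le1$ we have
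\[
|w(x)|\le x/4,\qquad\vol_1\big((0,x]\setminus Z\big)\le\kappa x^2,\qquad\text{where }Z:=\{y\in(0,1]\mid w'(y)=4/y\}.
\]
Let $h'=1+w$ and use \eqref{newton}. From $x\in Z$, the first trial step is $-(1+w(x))x/(4+x)\in[-x/3,-x/7]$. It is accepted because $\frac34\le h'\le\frac54$ on $(0,1]$. The next iterate lies in $(0,\frac{13}{14}x]$, and it misses $Z$ with probability at most $7\kappa x/a$. Summing over the iterations, a run started in $Z$ stays in $Z$ with probability at least $1-98\kappa/a>\frac12$. It then converges to $0$, where $h'=1$. The set $Z$ has positive measure.
\end{example}

\section{Conclusion}

On tame problems, boundedness of the variable metric can be replaced by a structural condition that exact Hessians satisfy automatically: the generator is dominated by the derivative of a H\"older continuous definable map. For real-valued convex models, this condition gives finite length of every run with an accumulation point. An arbitrarily small random relaxation then makes the limit stationary almost surely, from almost every starting point in general and from every starting point for semialgebraic data.

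Some questions remain. For extended-valued convex models we obtain a stationary accumulation point of bounded runs, but not convergence of the whole sequence. The constants in the iteration bound depend on $n$, on $a$ and on the multiplicity bound in (T4), and we do not claim that the exponent $2/\nu$ is optimal. Finally, $\mu$ and $a$ are fixed here. A superlinearly convergent variant would have to let both tend to zero.

\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:trap}]
Write $x=(u,z)$, $\bar x:=(0,1)$, $h_0(x):=\frac12\|x-(0,\frac12)\|^2$ and $w:=\frac12(\|x\|^2-1)$. Then $(u,w)$ are analytic coordinates near $\bar x$. For small $u\neq0$ put
\[
\lambda(u):=\frac{1-\frac12\sqrt{1-u^2}}{1-\sqrt{1-u^2/16}}-2\ \sim\ \frac{16}{u^2},
\]
and define
\[
\psi:=\lambda(u)u^N\Big(\sqrt{u^{2N}+w^2}-u^N\Big)+\kappa(u)\frac{u^{4N}w^3}{(u^{2N}+w^2)^2},
\]
with $\psi:=0$ for $u=0$. The even integer $N$ and the function $\kappa$ are chosen below. For $u\ne0$ we have $\psi=\frac12\lambda w^2+\kappa w^3+O(w^4)$. Near $\bar x$ we take $h=h_0+\psi$. The first trial point is $x^+=x+s$ with $s=-(\nabla^2h+\Id)^{-1}\nabla h$; we check below that $\nabla^2h\succ0$.

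\emph{An invariant arc.} On the circle $w=0$, for small $u>0$, we have $\nabla h=\nabla h_0$ and $\nabla^2h=\Id+\lambda xx^\top$. With $\tau:=(z,-u)$, one has $\ip{\nabla h}\tau=u/2$ and $\ip{\nabla h}x=1-z/2$. The definition of $\lambda$ gives
\[
x^+=\sqrt{1-u^2/16}\;x-\tfrac u4\,\tau .
\]
Thus $w^+=0$, and $u^+/u\to\frac34$ as $u\downarrow0$. Moreover $\Delta=-\ip{\nabla h}s\ge2\|s\|^2$. Since $h=h_0$ on the circle, $h(x^+)=h(x)-\Delta+\frac12\|s\|^2\le h(x)-\frac34\Delta$. So \eqref{test} holds strictly.

\emph{Choice of $\kappa$.} The derivative $\partial_ww^+(u,0)$ depends only on the derivatives of $h$ up to order three at that point. Hence it is independent of $N$. The term $\kappa w^3$ contributes $6\kappa xx^\top$ to $\partial_w\nabla^2h$. Therefore $\partial_ww^+(u,0)$ is affine in $\kappa(u)$, with coefficient
\[
-6\,\ip xs\ip x{x^+}/(2+\lambda)\ne0 .
\]
This coefficient and the constant term are semialgebraic in $u$ and meromorphic at $0$. We can thus choose $\kappa$, semialgebraic and meromorphic at $0$, such that $\partial_ww^+(u,0)=0$. Fix an even $N\ge6$ larger than the order of its pole, if it has one.

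\emph{Regularity and convexity.} The function $\psi$ is analytic in a punctured neighborhood of $\bar x$. Its second summand equals $\kappa u^{3N}\zeta(w/u^N)$ with $\zeta(t)=t^3/(1+t^2)^2$. The functions $t^j\zeta^{(i)}(t)$ are bounded for $0\le j\le i\le2$. So all derivatives of this summand up to order two are $O(|u|)$. It is therefore $C^2$ and vanishes to second order at $\bar x$.

The first summand is $\beta\varrho-\beta u^N$, where $\beta:=\lambda u^N\ge0$ is analytic and $O(u^4)$, and $\varrho:=\|(u^N,w)\|$. Being the norm of a smooth map, $\varrho$ has a bounded gradient and a Hessian bounded from below on the punctured neighborhood. With $r:=\|x-\bar x\|$, it follows that
\[
\psi=o(r^2),\qquad\nabla\psi=o(r),\qquad\nabla^2\psi\succeq-o(1)\Id\qquad(r\to0).
\]
Let $\phi:\R^2\to[0,1]$ be a semialgebraic $C^2$ function with compact support that equals $1$ near $0$. Put $h:=h_0+\phi((x-\bar x)/r_0)\,\psi$. For small $r_0$, these estimates give $\nabla^2h\succeq\frac12\Id$ away from $\bar x$. Hence $h$ is semialgebraic, $C^1$ and strongly convex, and $\nabla h(\bar x)=(0,\frac12)$.

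\emph{An open basin.} For each small $u>0$ we have $w^+(u,0)=\partial_ww^+(u,0)=0$. So there is $\epsilon(u)>0$ such that, for $|w|\le\epsilon(u)$, the first trial is accepted and
\[
|w^+|\le|w|^{3/2},\qquad\tfrac12u\le u^+\le\tfrac78u .
\]
By (T2), $\epsilon$ can be chosen semialgebraic. Then $\epsilon(u)\ge u^{j}$ on $(0,u_0)$ for some positive integer $j$ and some $u_0\le\frac14$. On the open set $\{0<u<u_0,\ |w|<u^j\}$ we obtain
\[
|w^+|<u^{3j/2}\le(u/2)^j\le(u^+)^j .
\]
This set is therefore invariant, and every run started in it converges to $\bar x$.
\end{proof}

\end{document}
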